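# Hidden integrators and the robustness of long-time fluctuations in stochastic systems with absolute concentration robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cappelletti, Gupta and Khammash showed that a linear constrained integrator protects the level of an absolutely concentration robust (ACR) species from disturbances orthogonal to it. We ask whether it also protects the random fluctuations of that species. We study the stochastic mass-action model at arbitrary copy numbers, and the time average of the species weighted by the monomial that appears in the integrator. Our results hold under the hypothesis of those authors when a positive steady state exists and the rate constants are generic. For a class of deficiency-one systems no genericity is needed. We show that the average equals the maximum likelihood estimate of the ACR value, up to a boundary term. If the system stays active and its integrators grow slowly enough, the average satisfies a central limit theorem whose variance does not depend on the disturbance. On paths where the integrators grow sublinearly, large deviations obey an exponential bound that does not depend on the disturbance either. This bound is attained near the ACR value, and at every level in the deficiency-one class, if the system remains stable after an explicit change of rate constants. For the EnvZ-OmpR system with synthesis and degradation of both proteins, we verify all the hypotheses for all rate constants. Its rate function is that of an immigration-death process.

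## 1 Introduction

A species is *absolutely concentration robust* (ACR) if it has the same concentration $q$ at all positive steady states. Shinar and Feinberg [1] found a structural condition for this property. Cappelletti, Gupta and Khammash [2] then showed that the same condition produces a linear *constrained integrator* in the sense of [3]. This is a linear combination of species whose derivative is a monomial times the deviation of the ACR species from $q$. Disturbances that leave this combination unchanged cannot move the species to a different positive equilibrium level.

Less is known when molecules are counted individually. Conservative Shinar–Feinberg systems eventually undergo an extinction event [4]. In limits where some species are abundant, and under further assumptions, the ACR species is approximately Poisson distributed at a fixed time [5, 6]. Weak reverse reactions in the minimal stochastic model are studied in [7]. At finite copy numbers, integral control can fix a stationary mean exactly [8, 9], but the stationary variance of an adapting variable generally still depends on the input [10].

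The discussion in [2] asks whether some form of ACR survives in the long run once extinction is prevented. Taking expectations in the integrator identity suggests that a weighted mean survives. Our question goes beyond the mean:

> Can a disturbance that is invisible to the integrator change the fluctuations of the long-time average? In particular, can a noisy load enlarge them, or a feedback controller reduce them?

A single integrator identity does not exclude this, and with finely tuned rate constants it does happen (Example 5.3). Our first result is that, for generic rate constants admitting a positive steady state, the integrator of [2] belongs to a complete family of integrators, which we call a *core* (Theorem 4.2). A core forces the weighted average of the ACR species to equal, up to a boundary term, the maximum likelihood estimate of $q$ computed from the record of all reaction events (Theorem 4.3).

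This identity explains why the answer is negative for stable systems. The disturbance affects how fast information about $q$ accumulates, but it does not affect the statistics of the estimate given the amount of information. We prove a central limit theorem with a disturbance-independent variance, assuming that the integrators are negligible on the Gaussian scale (Theorem 5.1). We also find a disturbance-independent rate function for paths on which the integrators grow sublinearly (Theorem 5.4). Its upper bound holds for every admissible disturbance. The matching lower bound needs a regularity condition and the stability of a tilted system. No copy number is sent to infinity. In Section 6 we establish these conditions for an open EnvZ-OmpR system with arbitrary rate constants.

Our probabilistic tools are classical: random time changes [11], likelihoods of counting processes [12], and exponential tilting [13]. The closest result on variances that we know is the fluctuation-response relation of [14]. It expresses the long-time variance of a finite Markov chain as a sum of squared responses over all transitions of the chain. Formula (7) below has the same form, but it has one term per reaction of the core, and the disturbance does not appear in it. Cores resemble the buffering structures used for steady-state sensitivities [15, 16], and their construction is the series-class argument of matroid theory. To our knowledge, the robustness of the fluctuations proved here has not been observed before.

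## 2 Two examples

### 2.1 A minimal module

Consider
$$A+B\xrightarrow{\kappa_1}2B,\qquad B\xrightarrow{\kappa_2}A. \tag{1}$$
The species $A$ is ACR with $q=\kappa_2/\kappa_1$. Suppose that only $B$ is disturbed, and measure time by the clock $\int_0^tX_B\,ds$. On this clock, $A$ immigrates at rate $\kappa_2$ and dies at rate $\kappa_1$ per molecule. As long as the clock runs, the statistics of $\int X_AX_B\,ds/\int X_B\,ds$ are therefore independent of what is done to $B$.

This argument needs $A$ to become autonomous after a time change. It fails when a load binds $A$, and it fails in the next example.

### 2.2 The EnvZ-OmpR system

Let $X_1,\dots,X_8$ denote EnvZ-D, EnvZ, EnvZ-T, EnvZ-P, OmpR, EnvZ-OmpR-P, OmpR-P and EnvZ-OmpR-D-P. With the ADP and ATP levels absorbed in the rate constants, the model of [1, 2] is
$$\begin{gathered}
X_1\underset{\kappa_2}{\overset{\kappa_1}{\rightleftharpoons}}X_2\underset{\kappa_4}{\overset{\kappa_3}{\rightleftharpoons}}X_3\xrightarrow{\kappa_5}X_4,\qquad
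X_4+X_5\underset{\kappa_7}{\overset{\kappa_6}{\rightleftharpoons}}X_6\xrightarrow{\kappa_8}X_2+X_7,\\
X_1+X_7\underset{\kappa_{10}}{\overset{\kappa_9}{\rightleftharpoons}}X_8\xrightarrow{\kappa_{11}}X_1+X_5 .
\end{gathered}\tag{2}$$
Positive steady states exist for all rate constants, and OmpR-P is ACR with
$$q=\frac{\kappa_1\beta}{\nu},\qquad\text{where}\quad \beta=\frac{\kappa_3\kappa_5}{\kappa_2(\kappa_4+\kappa_5)},\quad \nu=\frac{\kappa_9\kappa_{11}}{\kappa_{10}+\kappa_{11}}. \tag{3}$$
Here the relevant average is $\int X_1X_7\,ds/\int X_1\,ds$. It is the mean amount of OmpR-P seen by a molecule of EnvZ-D.

## 3 Terminology and known results

### 3.1 Modules

A *module* is a mass-action system with $d$ species and complexes $y_1,\dots,y_m\in\mathbb Z^d_{\ge0}$. Reaction $k$ has source $y_{s(k)}$, reaction vector $\zeta_k$ and rate constant $\kappa_k>0$. The stoichiometric subspace $\mathcal S$ is the span of the $\zeta_k$. We put
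$$G_l(\kappa)=\sum_{k:\,s(k)=l}\kappa_k\zeta_k,$$
so that the deterministic model is $\dot x=\sum_lx^{y_l}G_l(\kappa)$.

Throughout, $y_i$ does not contain the species $X_n$, and $y_j=y_i+X_n$. As in [2], $\hat\Gamma_{ij}(\kappa)$ is the set of $\gamma\in\mathbb R^d$ such that, for some number $q$,
$$\langle\gamma,G_l(\kappa)\rangle=\delta_{lj}-q\,\delta_{li}\quad\text{for all }l .$$
For such $\gamma$ we have $\frac d{dt}\langle\gamma,x\rangle=x^{y_i}(x_n-q)$. The disturbance rejection theorem of [2] assumes that some $\gamma\in\hat\Gamma_{ij}(\kappa)$ is orthogonal to the disturbance.

A *terminal component* is a strongly connected component of the reaction graph that no reaction leaves, and its complexes are *terminal*. Let $\mathcal S_T$ be the span of the reaction vectors with terminal source. The *deficiency* is $m-\ell-\dim\mathcal S$, where $\ell$ is the number of connected components. We call a module a *Shinar–Feinberg module* if:

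- it has deficiency one and a positive steady state;
- $y_i$ and $y_j$ are not terminal;
- each connected component contains exactly one terminal component.

The last condition is not required in [1]. Both (1) and (2) satisfy all three.

### 3.2 Disturbed stochastic systems

In the stochastic model, reaction $k$ has propensity $\kappa_k\Lambda_{s(k)}(x)$, where
$$\Lambda_l(x)=\prod_px_p(x_p-1)\cdots(x_p-y_{lp}+1).$$

Fix a subspace $U\subseteq\mathbb R^d$. A *$U$-disturbance* consists of finitely many additional species and reactions, where each new reaction changes the species of the module by a vector in $U$. The new propensities may be any measurable, locally bounded functions of time and of the full state that keep the counts non-negative. Inflows, downstream loads and feedback controllers are all of this form.

Let $X(t)$ be the resulting process, defined up to its explosion time $T_\infty\le\infty$. The *exposure* of the complex $y_l$ is
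$$I_l(t)=\int_0^t\Lambda_l(X(s))\,ds .$$
We use the representation [11] in which reaction $k$ has fired $N_k(t)=\Pi_k(\kappa_kI_{s(k)}(t))$ times by time $t$, with independent unit-rate Poisson processes $\Pi_k$. We write $\tilde\Pi_k(u)=\Pi_k(u)-u$. Our object of study is
$$\overline X(t)=\frac{I_j(t)}{I_i(t)}=\frac{\int_0^t\Lambda_i(X(s))X_n(s)\,ds}{\int_0^t\Lambda_i(X(s))\,ds}. \tag{4}$$
When $y_i=0$, this is the ordinary time average. We call $I_i$ the *clock*. We let $\rho(\tau)$ be the first time at which it reaches $\tau$, with $\rho(\tau)=\infty$ if this does not happen before $T_\infty$.

## 4 A complete family of integrators

### 4.1 Existence

**Definition 4.1.** A *core* for $U$ consists of a set $K\subseteq\{1,\dots,m\}$ containing $i$ and $j$, and a subspace $V\subseteq U^\perp$ of dimension $|K|-1$. With $\pi$ the orthogonal projection onto $V$, we require:

1. $\pi\zeta_k=0$ whenever $s(k)\notin K$;
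2. the vectors $F_l(\kappa)=\pi G_l(\kappa)$, $l\in K$, span $V$, and $\sum_{l\in K}w_lF_l(\kappa)=0$ for a vector $w$ with positive entries.

All proofs are in the Supplementary Material.

**Theorem 4.2.** *Fix a subspace $U$.*

*(a) There is a non-zero polynomial $p$, depending only on the network and on $U$, with the following property. If $p(\kappa)\ne0$, the module has a positive steady state, and some $\gamma\in\hat\Gamma_{ij}(\kappa)$ is orthogonal to $U$, then a core for $U$ exists.*

*(b) Every Shinar–Feinberg module has a core for $U$, provided that $U\cap\mathcal S\subseteq\mathcal S_T$. The set $K$ indexes the non-terminal complexes, and the set of vectors $(\langle\theta,\zeta_k\rangle)_k$ with $\theta\in V$ is the same for all such $U$.*

Part (a) puts no restriction on the deficiency. Part (b) applies in particular when $U\cap\mathcal S=\{0\}$. In (2), this allows disturbances of any single species, of EnvZ and OmpR together, or of EnvZ and OmpR-P together. In case (b), the last assertion implies that the variance and the rate function of Section 5 do not depend on $U$.

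From now on we fix $U$ and a core, and all disturbances are $U$-disturbances. Sums over $l$ run over $K$, and sums over $k$ run over the reactions with $s(k)\in K$. Let $Z(t)$ be the image under $\pi$ of the module coordinates of $X(t)$. Its components are the integrators. Neither the disturbance nor the reactions outside the core change them, so
$$\Delta Z(t):=Z(t)-Z(0)=\sum_kN_k(t)\,\pi\zeta_k. \tag{5}$$

### 4.2 The average as an estimator

Call a vector $\kappa'$ of non-negative rate constants *regular* if the vectors $F_l(\kappa')$, $l\in K\setminus\{i\}$, form a basis of $V$. The true vector $\kappa$ is regular. For regular $\kappa'$, define $w(\kappa')\in\mathbb R^K$, $q(\kappa')\in\mathbb R$ and $\gamma(\kappa')\in V$ by
$$\sum_lw_lF_l(\kappa')=0,\qquad w_i=1,\qquad q=w_j,\qquad\langle\gamma,F_l(\kappa')\rangle=\delta_{lj}-q\,\delta_{li}.$$
If the module with constants $\kappa'$ has a positive steady state $c$, then $w_l=c^{y_l-y_i}$. Hence the rational function $q(\kappa')$ gives the ACR value. When the argument is omitted, it is $\kappa$.

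An observer who records every reaction up to time $t$ has a likelihood proportional to $\prod_k\kappa_k^{N_k}e^{-\kappa_kI_{s(k)}}$, as a function of the rate constants of the core. It is maximized by $\hat\kappa_k=N_k(t)/I_{s(k)}(t)$.

**Theorem 4.3.** *Let $t<T_\infty$. If $I_l(t)>0$ for all $l\in K$ and $\hat\kappa$ is regular, then*
$$\overline X(t)=q(\hat\kappa)+\frac{\langle\gamma(\hat\kappa),\Delta Z(t)\rangle}{I_i(t)}. \tag{6}$$

Under these conditions, whenever the integrators are back at their initial values, the average of the ACR species is exactly the maximum likelihood estimate of its own set point.

## 5 Robustness of the fluctuations

### 5.1 Gaussian fluctuations

Define
$$\sigma^2=\sum_k\kappa_kw_{s(k)}\langle\gamma,\zeta_k\rangle^2=\sum_k\frac{\kappa_k}{w_{s(k)}}\Big(\frac{\partial q}{\partial\kappa_k}\Big)^2>0. \tag{7}$$

**Theorem 5.1.** *(a) Almost surely, $\overline X\to q$ along every sequence of times on which $I_i\to\infty$ and $\Delta Z/I_i\to0$.*

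*(b) For each $\tau>0$, choose a disturbance, an initial state and a random time $t_\tau$. Assume that, as $\tau\to\infty$, $\mathbb P(t_\tau<T_\infty)\to1$, and that*
$$I_i(t_\tau)/\tau\to1,\qquad\Delta Z(t_\tau)/\sqrt\tau\to0\qquad\text{in probability.}$$
*Then*
$$\sqrt\tau\,\big(\overline X(t_\tau)-q\big)=-\frac1{\sqrt\tau}\sum_k\langle\gamma,\zeta_k\rangle\,\tilde\Pi_k(\kappa_kw_{s(k)}\tau)+o_{\mathbb P}(1). \tag{8}$$
*In particular, the left side converges in distribution to $\mathcal N(0,\sigma^2)$.*

The leading term in (8) does not involve the disturbance. Two differently disturbed copies that satisfy the hypotheses and share the processes $\Pi_k$ therefore have the same realized error, to leading order. The Fisher information about $\kappa_k$ is asymptotically $w_{s(k)}\tau/\kappa_k$, so $\sigma^2/\tau$ is the Cramér–Rao expression for $q$.

**Corollary 5.2.** *Suppose that the disturbed system is a time-homogeneous, non-explosive, irreducible and positive recurrent Markov chain. Let $\mu$ be its stationary law, and assume $0<\mathbb E_\mu\Lambda_i<\infty$. Then $\mathbb E_\mu[\Lambda_iX_n]=q\,\mathbb E_\mu\Lambda_i$, and*
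$$\sqrt{t\,\mathbb E_\mu\Lambda_i}\;\big(\overline X(t)-q\big)\Rightarrow\mathcal N(0,\sigma^2).$$

The disturbance enters only through $\mathbb E_\mu\Lambda_i$, the mean speed of the clock.

**Example 5.3.** Genericity cannot be dropped from Theorem 4.2(a). Consider
$$0\underset{\kappa_2}{\overset{\kappa_1}{\rightleftharpoons}}A,\qquad B\xleftarrow{\kappa_3}A+B\xrightarrow{\kappa_4}2A+B,\qquad\kappa_3=\kappa_4,$$
with $y_i=0$ and $y_j=A$. The function $-x_A/\kappa_2$ is a linear integrator that does not involve $B$, and $q=\kappa_1/\kappa_2$. If $X_B=b$, then $X_A$ is a positive recurrent birth-death process with mean $q$. The martingale $X_A(t)-\int_0^t(\kappa_1-\kappa_2X_A)\,ds$ has asymptotic variance rate $2q(\kappa_2+\kappa_3b)$. Hence the time average of $X_A$ has asymptotic variance $2q(\kappa_2+\kappa_3b)/\kappa_2^2$, which depends on $b$.

### 5.2 Large deviations

For $\theta\in V$ and $l\in K$, put
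$$\kappa^\theta_k=\kappa_ke^{\langle\theta,\zeta_k\rangle},\qquad H_l(\theta)=\sum_{k:\,s(k)=l}(\kappa_k^\theta-\kappa_k).$$
For $a>0$, define
$$J(a)=\max\big\{-H_i(\theta)-aH_j(\theta)\;:\;\theta\in V,\ H_l(\theta)\le0\text{ for all }l\in K\setminus\{i,j\}\big\}. \tag{9}$$
This is a finite-dimensional convex program that involves only the core. Lemma C.1 shows that the maximum is attained, and that $J(a)>0$ except at $J(q)=0$. Fix a maximizer $\theta_a$ for each $a$.

We say that a disturbed system is *rate stable* if, for every $\varepsilon>0$,
$$\mathbb P\big(\rho(\tau)<\infty,\ |\Delta Z(\rho(\tau))|\le\varepsilon\tau\big)\to1\qquad\text{as }\tau\to\infty .$$

**Theorem 5.4.** *Write $\rho=\rho(\tau)$.*

*(a) For every disturbance, every initial state, all $\tau>0$, $b\ge0$ and $a>q$,*
$$\mathbb P\big(\rho<\infty,\ \overline X(\rho)\ge a,\ |\Delta Z(\rho)|\le b\big)\le e^{-\tau J(a)+|\theta_a|b}.$$
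*For $0<a<q$, the same bound holds with $\overline X(\rho)\le a$ in place of $\overline X(\rho)\ge a$.*

*(b) Fix a disturbance, an initial state and $a>0$. Assume that $\kappa^{\theta_a}$ is regular, and that the system is rate stable when $\kappa$ is replaced by $\kappa^{\theta_a}$. Let*
$$P_\varepsilon(\tau)=\mathbb P\big(\rho<\infty,\ |\overline X(\rho)-a|\le\varepsilon,\ |\Delta Z(\rho)|\le\varepsilon\tau\big).$$
*Then, with $C_a=|\theta_a|+|H_j(\theta_a)|$ and for every $\varepsilon>0$,*
$$-J(a)\le\liminf_{\tau\to\infty}\frac{\log P_\varepsilon(\tau)}\tau\le\limsup_{\tau\to\infty}\frac{\log P_\varepsilon(\tau)}\tau\le-J(a)+C_a\varepsilon .$$

*(c) The vector $\kappa^{\theta_a}$ is regular for all $a$ near $q$. For the core of Theorem 4.2(b), it is regular for all $a>0$.*

Part (a) needs no stability and applies to closed systems before extinction. The lower bound in (b) remains true without the restriction on $\Delta Z$. Thus no admissible controller that stabilizes the tilted system can make the deviation exponentially rarer than $e^{-\tau J(a)}$.

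For (1), formula (9) gives $J(a)=\kappa_1(\sqrt a-\sqrt q)^2$, whether the disturbance acts on $B$ or on $A$.

### 5.3 Stability cannot mean boundedness

The deterministic theorem in [2] sets aside trajectories with unbounded concentrations. We use growth conditions instead, because a bounded stochastic system always stops its clock.

**Proposition 5.5.** *Let $T^N$ be the first time at which $|Z|>N$ or $X_n>N$. There is a constant $C$, independent of the disturbance and of the initial state, such that*
$$\mathbb E\,I_i(T^N\wedge T_\infty)\le e^{CN\log N}\qquad\text{for all }N\ge2 .$$

So the extinction phenomenon of [4] extends to every module with a core, and no admissible feedback can prevent it while keeping the counts bounded.

## 6 Application to the EnvZ-OmpR system

We add to (2) the synthesis and degradation of EnvZ and OmpR, which is a disturbance of the kind considered in [2]:
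$$0\underset{\kappa_{13}}{\overset{\kappa_{12}}{\rightleftharpoons}}X_2,\qquad0\underset{\kappa_{15}}{\overset{\kappa_{14}}{\rightleftharpoons}}X_5. \tag{10}$$
Here $y_i=X_1$ and $y_j=X_1+X_7$. With the notation of (3), put $\nu_*=\nu/(1+\beta)$.

**Theorem 6.1.** *For the module (2) and every $U$ with $U\cap\mathcal S=\{0\}$,*
$$\sigma^2=\frac{2q}{\nu_*},\qquad J(a)=\nu_*\big(\sqrt a-\sqrt q\big)^2 .$$
*For the system (2), (10) with arbitrary positive $\kappa_1,\dots,\kappa_{15}$, the following also hold.*

*(a) The chain is non-explosive, irreducible on $\mathbb Z^8_{\ge0}$ and positive recurrent. Corollary 5.2 applies, and Theorem 5.4(b) applies to every $a>0$.*

*(b) For every initial state, the time $T$ of first return to that state satisfies*
$$\mathbb E\exp\Big\{\nu_*\,q\,(1-u^{-1})\,I_i(T)+\nu_*(1-u)\,I_j(T)\Big\}=1\qquad\text{for all }u>0 .$$

The constants $\kappa_{12},\dots,\kappa_{15}$ determine the typical copy numbers, which may be very small or very large. They appear in none of these formulas. The variance and the rate function are those of the time average of a single species that immigrates at rate $\nu_*q$ and dies at rate $\nu_*$ per molecule. In this sense, the Poisson behaviour found in a scaling limit in [5] has an exact long-time counterpart at every copy number.

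## 7 Discussion

For generic rate constants admitting a positive steady state, the condition that protects the ACR value in [2] also protects the fluctuations of its weighted average, under the stability conditions above. A disturbance can then improve the precision only by making the clock run faster.

The results have three limitations. First, they concern the average (4). We make no claim about the stationary distribution of the ACR species, or about its unweighted average when $y_i\ne0$. Second, stability is a hypothesis in general, and we have proved it only for the system of Section 6. Third, the upper bounds in Theorem 5.4 exclude paths on which the integrators grow linearly. It would be useful to know when this restriction can be removed for $a$ near $q$.

# Supplementary Material

## A Existence of cores

Let $Y$ be the matrix of complexes and $A(\kappa)$ the Laplacian of the reaction graph, so that $G_l(\kappa)$ is the $l$th column of $YA(\kappa)$. We use three facts from [17], valid for all positive rate constants.

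- **(F1)** The vectors in $\ker A(\kappa)$ are supported on terminal complexes.
- **(F2)** The difference $\dim\ker YA(\kappa)-\dim\ker A(\kappa)$ is at most the deficiency.
- **(F3)** If each connected component contains exactly one terminal component, then the $G_l(\kappa)$ span $\mathcal S$.

Applying (F3) to the reactions with terminal source shows that the $G_l(\kappa)$ with $y_l$ terminal span $\mathcal S_T$.

**Proof of Theorem 4.2(a).** Let $\pi_0$ be the orthogonal projection onto $U^\perp$, and put $g_l=\pi_0G_l(\kappa)$. For each $L\subseteq\{1,\dots,m\}$, take a minor of $(g_l)_{l\in L}$ of the largest size that is not identically zero in $\kappa$ (the constant 1 if there is none). Let $p$ be the product of these minors. If $p(\kappa)\ne0$, no change of rate constants increases the rank of any such subfamily.

Let $c$ be a positive steady state and put $w_l=c^{y_l-y_i}$. The space $\mathcal N=\{v\in\mathbb R^m:\sum_{l=1}^mv_lg_l=0\}$ contains $w$. Define
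$$K=\{l:\ v_l=w_lv_i\text{ for all }v\in\mathcal N\},\qquad L=\{1,\dots,m\}\setminus K .$$
Clearly $i\in K$. Pairing a relation $v\in\mathcal N$ with $\gamma\in\hat\Gamma_{ij}(\kappa)\cap U^\perp$ gives $v_j=qv_i$. Taking $v=w$ gives $q=w_j$, so $j\in K$.

The relations supported on $L$ are exactly those with $v_i=0$. They form a hyperplane of $\mathcal N$. Let $W$ be the span of all the $g_l$, and $W_L$ the span of those with $l\in L$. Then
$$\dim W=m-\dim\mathcal N,\qquad\dim W_L=|L|-(\dim\mathcal N-1).$$
Hence $V=W\cap W_L^\perp\subseteq U^\perp$ has dimension $|K|-1$. The vectors $F_l=\pi g_l$, $l\in K$, span $V$ and satisfy $\sum_{l\in K}w_lF_l=0$.

It remains to check condition 1 of Definition 4.1. Let $l\in L$, and choose $v\in\mathcal N$ with $v_l\ne w_lv_i$. The relation $v-v_iw$ is supported on $L$ and involves $g_l$. So the vectors $g_{l'}$ with $l'\in L\setminus\{l\}$ already span $W_L$. If a reaction with $s(k)=l$ had $\pi_0\zeta_k\notin W_L$, then increasing $\kappa_k$ would increase the rank of $(g_{l'})_{l'\in L}$. This is impossible. Thus $\pi_0\zeta_k\in W_L$, and $\pi\zeta_k=0$. ∎

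**Proof of Theorem 4.2(b).** Let $\pi_1$ be the orthogonal projection onto $(\mathcal S_T+U)^\perp$, and put $V=\pi_1\mathcal S$. On $\mathcal S$ we have $\pi=\pi_1$, with kernel $\mathcal S\cap(\mathcal S_T+U)=\mathcal S_T$. This gives condition 1. By (F3),
$$\text{the vectors }F_l(\kappa'),\ l\in K,\text{ span }V\text{ for every positive }\kappa'. \tag{A.1}$$

A vector $v\in\mathbb R^K$ is a relation among the $F_l(\kappa)$ if and only if $\sum_{l\in K}v_lG_l(\kappa)\in\mathcal S_T$. This holds if and only if $v$ extends to an element of $\ker YA(\kappa)$. For a positive steady state $c$, the vector $(c^{y_l})_l$ lies in $\ker YA(\kappa)$, and by (F1) it does not lie in $\ker A(\kappa)$. By (F2), it spans $\ker YA(\kappa)$ together with $\ker A(\kappa)$. By (F1) again, the relations are the multiples of $(c^{y_l})_{l\in K}$. This gives $\dim V=|K|-1$ and condition 2.

Finally, each $\theta\in V$ defines a functional on $\mathcal S$ that vanishes on $\mathcal S_T$. If $\theta=\pi_1z$ with $z\in\mathcal S$, then $\langle\theta,z\rangle=|\theta|^2$, so this correspondence is injective. Since $\dim V=\dim\mathcal S-\dim\mathcal S_T$, every such functional arises, whatever $U$ is. ∎

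## B Pathwise identities and Gaussian fluctuations

**Proof of Theorem 4.3.** Substituting $N_k=\hat\kappa_kI_{s(k)}$ in (5) gives $\Delta Z=\sum_lI_lF_l(\hat\kappa)$. Pairing with $\gamma(\hat\kappa)$ gives $\langle\gamma(\hat\kappa),\Delta Z\rangle=I_j-q(\hat\kappa)I_i$. Divide by $I_i$. ∎

**Proof of (7).** Differentiate $\sum_lw_lF_l=0$ with respect to $\kappa_k$ and pair with $\gamma$. Since $w_i=1$, we obtain $\partial q/\partial\kappa_k=-w_{s(k)}\langle\gamma,\zeta_k\rangle$. So the two sums agree. They are positive because $\langle\gamma,F_j\rangle=1$. ∎

Write $I=(I_l)_{l\in K}$.

**Lemma B.1.** *Run the disturbed system with a regular positive vector $\kappa'$. There is a constant $c$ with the following property. For each $\varepsilon>0$ there is an almost surely finite random variable $R_\varepsilon$ such that*
$$|I(t)-I_i(t)\,w(\kappa')|\le c\,|\Delta Z(t)|+\varepsilon I_i(t)+R_\varepsilon\qquad\text{for all }t<T_\infty .$$
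*Neither $c$ nor $R_\varepsilon$ depends on the disturbance or on the initial state.*

*Proof.* Put $w'=w(\kappa')$. By (5),
$$\sum_{l\ne i}(I_l-w'_lI_i)F_l(\kappa')=\sum_lI_lF_l(\kappa')=\Delta Z-\sum_k\tilde\Pi_k(\kappa'_kI_{s(k)})\,\pi\zeta_k. \tag{B.1}$$
By the strong law of large numbers, $\sup_{u\ge0}(|\tilde\Pi_k(u)|-\delta u)$ is almost surely finite for every $\delta>0$. The vectors on the left of (B.1) form a basis. So there is a constant $c_0$ such that, for every $\delta>0$,
$$|I-I_iw'|\le c_0\big(|\Delta Z|+\delta|I|+R'_\delta\big),$$
where $R'_\delta$ is finite and depends only on the $\Pi_k$. Now use $|I|\le|I-I_iw'|+I_i|w'|$, and choose $\delta$ with $c_0\delta\le\frac12$ and $2c_0\delta|w'|\le\varepsilon$. ∎

**Proof of Theorem 5.1.** Part (a) follows from Lemma B.1, applied to a sequence $\varepsilon\downarrow0$.

For (b), the lemma gives $I_l(t_\tau)/\tau\to w_l$ in probability for every $l\in K$. Pairing (B.1) with $\gamma$ gives
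$$I_j-qI_i=\langle\gamma,\Delta Z\rangle-\sum_k\langle\gamma,\zeta_k\rangle\,\tilde\Pi_k(\kappa_kI_{s(k)}). \tag{B.2}$$
We replace the random arguments by deterministic ones, as in Anscombe's theorem. Doob's inequality gives, for $0<\delta<u_0$,
$$\mathbb E\sup_{|u-u_0\tau|\le\delta\tau}\big|\tilde\Pi_k(u)-\tilde\Pi_k(u_0\tau)\big|^2\le8\delta\tau .$$
Since $\delta$ is arbitrary,
$$\tilde\Pi_k(\kappa_kI_{s(k)}(t_\tau))=\tilde\Pi_k(\kappa_kw_{s(k)}\tau)+o_{\mathbb P}(\sqrt\tau).$$
Divide (B.2) by $\sqrt\tau$ and use $I_i(t_\tau)/\tau\to1$ to obtain (8). The leading term is a sum of independent centred Poisson variables with total variance $\sigma^2$, so it is asymptotically normal. ∎

**Proof of Corollary 5.2.** By the ergodic theorem, $I_l(t)/t\to\mathbb E_\mu\Lambda_l\in[0,\infty]$ almost surely for each $l$. The family $(X(t))_{t\ge0}$ is tight. So Theorem 5.1(b) applies with $t_\tau=\tau/\mathbb E_\mu\Lambda_i$. In particular $\overline X(t)\to q$ in probability, which gives $\mathbb E_\mu\Lambda_j=q\,\mathbb E_\mu\Lambda_i$. ∎

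## C Large deviations and lifetime

Each $H_l$ is convex on $V$, with gradient $F_l(\kappa^\theta)$. It is bounded below by $-\bar\kappa$, where $\bar\kappa=\sum_k\kappa_k$. Let $\Theta$ be the feasible set in (9).

**Lemma C.1.** *Let $a>0$.*

*(i) The maximum in (9) is attained. A point $\theta\in\Theta$ is a maximizer if and only if there is $v\in\mathbb R^K_{\ge0}$ with*
$$v_i=1,\qquad v_j=a,\qquad\sum_lv_lF_l(\kappa^\theta)=0,\qquad v_lH_l(\theta)=0\ \text{ for }l\ne i,j .$$
*In that case $J(a)=-\sum_lv_lH_l(\theta)$.*

*(ii) We have $J(q)=0$ and $J(a)>0$ for $a\ne q$. Moreover $(a-q)H_j(\theta_a)\le0$, and $\theta_a\to0$ as $a\to q$.*

*Proof.* Since $0\in\Theta$, it suffices to maximize over $\Theta_a=\{\theta\in\Theta:H_i(\theta)+aH_j(\theta)\le0\}$. On this set every $H_l$ is bounded above, and hence so is every $\langle\theta,\zeta_k\rangle$. We also have $\sum_k\kappa_kw_{s(k)}\langle\theta,\zeta_k\rangle=0$, with positive coefficients, and the $\pi\zeta_k$ span $V$. So $\Theta_a$ is compact, with a bound that is locally uniform in $a$. Thus the maximum is attained.

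Choose $\eta\in V$ with $\langle\eta,F_l(\kappa)\rangle=-1$ for all $l\ne i$. Small positive multiples of $\eta$ satisfy the constraints strictly. Therefore the Karush–Kuhn–Tucker conditions are necessary and sufficient, and they are the conditions in (i).

For $\theta\in\Theta$, the inequality $e^z-1\ge z$ gives
$$-H_i(\theta)-qH_j(\theta)\le-\sum_lw_lH_l(\theta)\le-\sum_lw_l\langle\theta,F_l(\kappa)\rangle=0. \tag{C.1}$$
The second inequality is strict unless $\theta=0$. So $J(q)=0$ and $\Theta_q=\{0\}$. By the uniform bound on $\Theta_a$, it follows that $\theta_a\to0$ as $a\to q$. Subtracting (C.1) at $\theta_a$ from $J(a)\ge0$ gives $(a-q)H_j(\theta_a)\le0$. Finally, if $J(a)=0$, then $0$ is a maximizer. Part (i) then gives $v=w$, so $a=q$. ∎

Let $\mathbb P^\theta$ be the law of the system with constants $\kappa^\theta$ and the same disturbance. Let $T$ be a stopping time, and let $B\subseteq\{T<T_\infty\}$ be an event determined by the reaction record up to $T$. Paths in $B$ have finitely many jumps before $T$. In the ratio of their densities under the two laws, the factors coming from the disturbance cancel [12]. The remaining ratio is $\prod_k(\kappa_k^\theta/\kappa_k)^{N_k}e^{-(\kappa_k^\theta-\kappa_k)I_{s(k)}}$. By (5), this yields
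$$\mathbb P^\theta(B)=\mathbb E[L;B],\qquad\log L=\langle\theta,\Delta Z(T)\rangle-\sum_lH_l(\theta)I_l(T). \tag{C.2}$$

**Proof of Theorem 5.4.** Take $\theta=\theta_a$ and $T=\rho$. Since $H_l(\theta)\le0$ for $l\ne i,j$, and $I_i(\rho)=\tau$,
$$\log L\ge\tau J(a)-|\theta|\,|\Delta Z(\rho)|-\tau H_j(\theta)\big(\overline X(\rho)-a\big). \tag{C.3}$$

(a) On the event in question, $H_j(\theta)(\overline X(\rho)-a)\le0$ by Lemma C.1(ii). Now use (C.2), (C.3) and $\mathbb P^\theta(B)\le1$.

(b) On the event defining $P_\varepsilon(\tau)$, inequality (C.3) gives $\log L\ge\tau(J(a)-C_a\varepsilon)$. This proves the upper bound.

For the lower bound, let $v$ be as in Lemma C.1(i). Since $\kappa^\theta$ is regular, $v=w(\kappa^\theta)$. For $0<\delta\le\varepsilon$, put
$$B_\delta=\{\rho<\infty,\ |I(\rho)-\tau v|\le\delta\tau,\ |\Delta Z(\rho)|\le\delta\tau\}.$$
Rate stability and Lemma B.1 give $\mathbb P^\theta(B_\delta)\to1$. On $B_\delta$ we have $\log L\le\tau(J(a)+C'\delta)$, where $C'=|\theta|+\sum_l|H_l(\theta)|$. Hence
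$$P_\varepsilon(\tau)\ge\mathbb P(B_\delta)\ge e^{-\tau(J(a)+C'\delta)}\,\mathbb P^\theta(B_\delta).$$
Let $\tau\to\infty$, and then $\delta\to0$.

(c) Regularity is an open condition, and $\theta_a\to0$ as $a\to q$. For the core of Theorem 4.2(b), the vectors $F_l(\kappa^{\theta_a})$ span $V$ by (A.1). By Lemma C.1(i), $F_i(\kappa^{\theta_a})$ is a combination of the others. So the others form a basis. ∎

**Proof of Proposition 5.5.** We may assume $T^N>0$. Since $w_j>0$, the vectors $F_l(\kappa)$ with $l\ne j$ form a basis of $V$. Choose $\eta\in V$ with $\langle\eta,F_l(\kappa)\rangle=1$ for all $l\ne j$. For $r>0$ and $l\ne j$, convexity gives $H_l(r\eta)\ge r>0$.

Some reaction with source $y_i$ has $\langle\eta,\zeta_k\rangle>0$, so $H_i(r\eta)$ grows exponentially in $r$. Hence there is a constant $C_1$ such that $\theta=C_1(\log N)\,\eta$ satisfies $H_i(\theta)\ge1+N\bar\kappa$ for all $N\ge2$.

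Before $T^N$ we have $\Lambda_j\le N\Lambda_i$. The drift of $e^{\langle\theta,Z\rangle}$ is therefore
$$e^{\langle\theta,Z\rangle}\sum_lH_l(\theta)\Lambda_l\ \ge\ e^{-|\theta|N}\Lambda_i .$$
Up to and including time $T^N$, we have $e^{\langle\theta,Z\rangle}\le e^{|\theta|(N+C_2)}$, where $C_2=\max_k|\zeta_k|$. Apply Dynkin's formula, stopped at $T^N$, at a fixed time, and after a fixed number of jumps. Removing the last two cutoffs by monotone convergence gives
$$\mathbb E\,I_i(T^N\wedge T_\infty)\le e^{|\theta|(2N+C_2)} .$$
Since $|\theta|=C_1|\eta|\log N$, the claim follows. ∎

## D Proof of Theorem 6.1

### D.1 Variance and rate function

For (2) we have $\mathcal S_T=\{0\}$. By the proof of Theorem 4.2(b), every $\theta\in\mathbb R^8$ differs from an element of $V$ by a vector of $\mathcal S^\perp$. Adding such a vector changes neither $\kappa^\theta$ nor $H_l(\theta)$. For $u>0$, put $z=(u+\beta)/(1+\beta)$, and define $\theta(u)$ modulo $\mathcal S^\perp$ by
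$$(e^{\theta_1},\dots,e^{\theta_8})=\Big(u,\ z,\ \frac{\kappa_4z+\kappa_5}{\kappa_4+\kappa_5},\ 1,\ z,\ z,\ 1,\ u\,\frac{\kappa_{10}+\kappa_{11}z}{\kappa_{10}+\kappa_{11}}\Big).$$
Direct substitution, using $u-z=\beta(z-1)$ and $\kappa_1\beta=\nu q$, gives
$$H_i=\nu_*q\,(u^{-1}-1),\qquad H_j=\nu_*(u-1),\qquad H_l=0\quad\text{for }l\ne i,j. \tag{D.1}$$

The tilt leaves $\kappa_4+\kappa_5$ and $\kappa_{10}+\kappa_{11}$ unchanged. It multiplies $\kappa_1/\kappa_2$ by $z^2/u^2$, $\kappa_3\kappa_5$ by $1/z$, and $\kappa_9\kappa_{11}$ by $z$. By (3), the tilted module has ACR value $q/u^2$. It also has a positive steady state, so $w(\kappa^{\theta(u)})$ is positive.

Lemma C.1(i) now shows that $\theta(u)$ is a maximizer for $u=\sqrt{q/a}$. Substituting in (D.1) gives $J(a)=\nu_*(\sqrt a-\sqrt q)^2$.

Differentiating (D.1) at $u=1$ shows that $\theta'(1)=\nu_*\gamma$. Next, differentiate
$$\sum_lw_lH_l(\theta(u))=\nu_*q\,(u+u^{-1}-2)$$
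twice at $u=1$. The term containing $\theta''(1)$ vanishes because $\sum_lw_lF_l=0$. We obtain $\nu_*^2\sigma^2=2\nu_*q$, as claimed.

### D.2 Positive recurrence

Count $X_6$ and $X_8$ as two molecules each. The total number of molecules then increases only through the two inflows. So the chain is non-explosive, and all moments are finite at finite times.

Each species can be produced from the empty state, leaving no other molecule behind. Each molecule can also be removed, using the inflows to supply a partner for $X_4$ or $X_7$. Hence the chain is irreducible.

Start from the empty state. Let $\mathcal L$ be the generator, and put $\langle f\rangle_t=t^{-1}\int_0^t\mathbb Ef(X(s))\,ds$. We have $\langle\mathcal Lf\rangle_t\ge0$ for each of the following non-negative linear functions.

| $f$ | $\mathcal Lf$ |
|---|---|
| $x_1+x_2+x_3+x_4+x_6+x_8$ | $\kappa_{12}-\kappa_{13}x_2$ |
| $x_5+x_6+x_7+x_8$ | $\kappa_{14}-\kappa_{15}x_5$ |
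| $x_1+x_8$ | $\kappa_2x_2-\kappa_1x_1$ |
| $x_3$ | $\kappa_3x_2-(\kappa_4+\kappa_5)x_3$ |
| $x_4+x_6$ | $\kappa_5x_3-\kappa_8x_6$ |
| $x_4$ | $\kappa_5x_3+\kappa_7x_6-\kappa_6x_4x_5$ |
| $x_7+x_8$ | $\kappa_8x_6-\kappa_{11}x_8$ |
| $x_7$ | $\kappa_8x_6+\kappa_{10}x_8-\kappa_9x_1x_7$ |

Reading the rows in order gives
$$\sup_{t>0}\ \langle x_1+x_2+x_3+x_5+x_6+x_8+x_4x_5+x_1x_7\rangle_t<\infty. \tag{D.2}$$
Let $\mu$ be a weak limit point, as $t\to\infty$, of these averaged laws on the compact space $(\mathbb Z_{\ge0}\cup\{\infty\})^8$. By (D.2), all coordinates other than $x_4$ and $x_7$ are finite $\mu$-almost surely. We show that these two are finite as well.

For $M>0$, put
$$\chi(r)=\min\{1,(r/M-1)_+\},\qquad h(r)=\frac r{r+1},\qquad h^+(r)=\frac1{(r+1)(r+2)} .$$
The function $\chi$ is non-decreasing, $1/M$-Lipschitz and at most $r/M$. Also $h(r+1)-h(r)=h^+(r)$. For every bounded $f$, we have $\langle\mathcal Lf\rangle_t\to0$.

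*The coordinate $x_7$.* Take $f=\chi(x_7+x_8)\,h(x_1+x_8)$. Only reactions 1, 2, 8 and 11 change it. Using $x_1x_8\le(x_1+x_8)^2$ to bound the contribution of reaction 1, we get
$$\mathcal Lf\ge\kappa_2x_2\,\chi(x_7+x_8)\,h^+(x_1+x_8)-\frac{\kappa_1(x_1x_7+1)+\kappa_{11}x_8}M .$$
By (D.2), the bounded continuous function $\mathbf 1_{\{x_2\ge1\}}\chi(x_7+x_8)h^+(x_1+x_8)$ has $\mu$-integral $O(1/M)$. Letting $M\to\infty$ gives $\mu(x_7=\infty,\ x_2\ge1)=0$.

Next take $f=\chi(x_7+x_8)\mathbf 1_{\{x_2=0\}}$. Reactions that produce $X_2$, and reaction 11, cannot increase it. Therefore
$$\mathcal Lf\le\chi(x_7+x_8)\Big[(\kappa_2+\kappa_3+\kappa_{13})\mathbf 1_{\{x_2=1\}}-\kappa_{12}\mathbf 1_{\{x_2=0\}}\Big].$$
Pass to the limit $\mu$ and let $M\to\infty$. This gives
$$\kappa_{12}\,\mu(x_7=\infty,\ x_2=0)\le(\kappa_2+\kappa_3+\kappa_{13})\,\mu(x_7=\infty,\ x_2=1)=0 .$$
Hence $\mu(x_7=\infty)=0$.

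*The coordinate $x_4$.* Put $r=x_5+x_6+x_7+x_8$, which is now known to be finite $\mu$-almost surely. Take $f=\chi(x_4+x_6)\,h(r)$. Only reactions 5, 8, 14 and 15 change it. Using $x_5x_6\le r^2$, we get
$$\mathcal Lf\ge\kappa_{14}\,\chi(x_4+x_6)\,h^+(r)-\frac{\kappa_{15}(x_4x_5+1)+\kappa_8x_6}M .$$
As before, $\mu(x_4=\infty)=0$.

Thus $\mu$ is concentrated on $\mathbb Z^8_{\ge0}$. The averaged transition probabilities of an irreducible chain tend to zero unless the chain is positive recurrent. So the chain is positive recurrent, and $\mu$ is its stationary law. By (D.2) and Fatou's lemma, every propensity is $\mu$-integrable.

### D.3 Conclusion

The disturbance (10) has $U=\operatorname{span}\{e_2,e_5\}$. The conserved totals of EnvZ and OmpR in (2) show that $U\cap\mathcal S=\{0\}$. So Theorem 4.2(b) provides a core. Since $0<\mathbb E_\mu X_1<\infty$, Corollary 5.2 applies.

By the ergodic theorem and the strong law for Poisson processes, the number of firings of each reaction, divided by $t$, has a finite limit almost surely. Hence $X(t)/t$ converges almost surely, and the limit is zero by recurrence. Also $\rho(\tau)/\tau\to1/\mathbb E_\mu X_1$. The system is therefore rate stable.

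Section D.2 holds for all positive rate constants, so every tilted system is recurrent and rate stable too. Together with Theorem 5.4(c), this proves (a).

For (b), apply (C.2) at the return time $T$, with $\theta=\theta(u)$. We have $\Delta Z(T)=0$, and $T$ is finite almost surely under both $\mathbb P$ and $\mathbb P^\theta$. Hence $\mathbb EL=1$, and (D.1) turns this into the stated identity. ∎
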